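# The Minimax Price of Distribution Shift in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representations are usually deployed on distributions that differ from the pretraining distribution. Alvandi and Rezaei (2025) account for this in the latent class model with a bias term proportional to the displacement of the class means. That term does not decrease with more data or a better encoder, and mean displacement alone cannot control the loss on shifted test points. We prove a bound that allows the class prior, the class means and the test points all to shift, and that has no bias term under shifts of finite Rényi divergence. Suppose the prior and the class distributions move by Rényi divergences at most $\ln\gamma$ and $\ln\kappa$ of order $p\in(1,\infty]$. Given $M$ positive pairs and a finite encoder class $\mathcal F$ with best contrastive loss at most $\lambda$, training with shared negatives gives the downstream mean classifier a loss of order at most
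$$\min\Big\{1,\ \Big(\gamma^2\kappa^3\lambda+\gamma\kappa^2\,\frac{\ln|\mathcal F|}{M}\Big)^{1-1/p}\Big\}.$$
Up to factors depending on the encoder norm, we prove a matching lower bound for all learners, including those that output encoders outside $\mathcal F$. For $p=\infty$, the coefficient $\gamma^2\kappa^3$ is exact, and the one-negative learner of the earlier bound needs order $\gamma\kappa$ times more data.

## 1 Introduction

Contrastive learning trains an encoder to give related inputs similar representations, and is widely used for visual and multimodal pretraining (Chen et al., 2020; Radford et al., 2021).

The latent class model of Saunshi et al. (2019) relates the contrastive loss to the loss of a downstream mean classifier. Later work refined the role of negatives (Ash et al., 2022; Awasthi et al., 2022), sharpened the generalization term (Lei et al., 2023), analyzed shared negatives (Li et al., 2026), and removed conditional independence (Wang et al., 2026). These bounds keep the class-conditional distributions fixed. Guarantees across domains are available under structural assumptions on augmentations or positive pairs (HaoChen et al., 2022; Shen et al., 2022; Zhao et al., 2023).

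The closest work is that of Alvandi and Rezaei (2025), who let the class means move by $\epsilon$. Their argument gives an additive penalty of order $\epsilon$, with test points still drawn from the pretraining distribution. It leaves open what happens when the test points shift too, and whether the penalty is necessary.

We answer these questions using Rényi divergence. In supervised learning, the corresponding change of measure is due to Mansour et al. (2009), and a bounded likelihood ratio is known to divide the effective sample size (Ma et al., 2023). A contrastive loss involves two classes and three inputs. Changing measure in an in-distribution bound therefore multiplies the whole bound by $\gamma^2\kappa^3$. We show that this factor is unavoidable for the approximation error, while the effective sample size is $M/(\gamma\kappa^2)$.

Our contributions are: (i) a downstream bound with this effective sample size, for a learner that knows nothing about the shift (Theorem 4.1); (ii) the rate for training with $k$ separate negatives per pair, which is optimal only when $k\gtrsim\gamma\kappa$ (Theorem 5.1); and (iii) a matching minimax lower bound (Theorem 6.1).

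## 2 Background

**Contrastive learning.** Let $\rho$ be a distribution on a countable set $\mathcal C$ of latent classes, and let $D_c$ be the input distribution of class $c$. Put $\tau=\sum_c\rho(c)^2$ and $\rho_{\max}=\max_c\rho(c)$. A labelled pair $Z=(c,x,x^+)$ has $c\sim\rho$ and independent $x,x^+\sim D_c$. A labelled negative $Y=(c^-,x^-)$ has $c^-\sim\rho$ and $x^-\sim D_{c^-}$. The learner sees independent $Z_1,\dots,Z_M,Y_1,\dots,Y_M$ without their labels.

Encoders $f\in\mathcal F$ satisfy $\|f(x)\|\le R$, where $R\ge1$. The loss $\ell$ is the hinge loss $(1-v)_+$ or the logistic loss $\log_2(1+e^{-v})$. Both are convex and nonincreasing with $\ell(0)=1$. Let $\eta$ be the Lipschitz constant of $\ell$, and let $K=\ell(-2R^2)=O(R^2)$. Define
$$\phi_f(Z,Y)=\ell\big(f(x)^\top(f(x^+)-f(x^-))\big)\in[0,K],\qquad L_{un}(f)=\mathbb E\,\phi_f(Z,Y).$$
The one-negative learner $\hat f$ minimizes $\sum_i\phi_f(Z_i,Y_i)$. We assume throughout that minimizers exist and suprema are measurable. Saunshi et al. (2019, Lemma 4.2) show that with probability at least $1-\delta$,
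$$L_{un}(\hat f)\le\inf_{f\in\mathcal F}L_{un}(f)+\mathrm{Gen}_M^\delta,\qquad \mathrm{Gen}_M^\delta=O\Big(\frac{R\,\mathcal R_S(\mathcal F)}M+R^2\sqrt{\frac{\ln(2/\delta)}M}\Big).\tag{1}$$
Here $\mathcal R_S(\mathcal F)$ is the unnormalized Rademacher complexity of the encoder coordinates on the sample.

**Downstream tasks.** Downstream classes have prior $\rho'$, distributions $D'_c$ and means $\mu'_c=\mathbb E_{D'_c}f$. We assume $\tau'=\sum_c\rho'(c)^2<1$. The average binary loss of the mean classifier is
$$L^{\mu'}_{sup}(f)=\mathbb E_{c,c^-\sim\rho'}\Big[\mathbb E_{x\sim T_c}\,\ell\big(f(x)^\top(\mu'_c-\mu'_{c^-})\big)\ \Big|\ c\ne c^-\Big].$$
The actual downstream loss has test distributions $T_c=D'_c$. We allow general $T_c$ to cover the earlier result as well.

**The mean-shift bound.** Let $\rho'=\rho$, let $\delta_c=\mathbb E_{D_c}f-\mu'_c$, and suppose $\|\delta_c\|\le\epsilon$. Theorem 4.1 of Alvandi and Rezaei states that, with probability at least $1-\delta$,
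$$L^{\mu'}_{sup}(\hat f)\le\frac{L_{un}(f)-\tau+\mathrm{Gen}^\delta_M}{1-\tau}-B(\hat f),\tag{2}$$
where
$$B(f)=\sup_{\|\delta_c\|\le\epsilon}\mathbb E_{c\ne c^-}\mathbb E_{x\sim D_c}\big[\ell'\big(f(x)^\top(\mu'_c-\mu'_{c^-})\big)\,f(x)^\top(\delta_c-\delta_{c^-})\big].$$
Their proof is valid for $T_c=D_c$, with the actual shifts in place of the supremum. It then gives (2) with $+2\eta R\epsilon$ in place of $-B(\hat f)$. We call this the *corrected bound*.

Both qualifications are needed. Take two equally likely classes $c=\pm1$, the hinge loss, and the single encoder $f(x)=x$ on $[-3,3]$.

- Let $D_c=D'_c$ be the point mass at $c/2$, and let $0<\epsilon<1/2$. Then $B(f)=\epsilon$, and (2) reads $1/2\le1/2-\epsilon+o(1)$.
- Let $D_c$ be the point mass at $c$, and let $T_c=D'_c$ be uniform on $\{3c,-c\}$. With $\epsilon=0$, the right side of (2) tends to zero, but the downstream loss is $3/2$.

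The second example shows that a guarantee of this kind must use more than the displacement of the means.

## 3 Method and Framework

**Modeling the shift.** Let $\gamma,\kappa\ge1$ and $p\in(1,\infty)$. We call $(\rho',(Q_c)_c)$ a *$(p,\gamma,\kappa)$-reweighting* if $\rho'\ll\rho$, $Q_c\ll D_c$, and
$$\mathbb E_\rho\Big(\frac{d\rho'}{d\rho}\Big)^p\le\gamma^{p-1},\qquad \mathbb E_{D_c}\Big(\frac{dQ_c}{dD_c}\Big)^p\le\kappa^{p-1}\quad\text{for all }c.$$
For $p=\infty$ we require $\rho'\le\gamma\rho$ and $Q_c\le\kappa D_c$. The case $p=\infty$ includes restricting each class to a subpopulation of mass $1/\kappa$. Translating a standard Gaussian by a distance $s$ gives $\kappa=e^{ps^2/2}$. We write
$$a=\gamma\kappa^2,\qquad b=\gamma\kappa,\qquad\Lambda=ab=\gamma^2\kappa^3.$$

The family $Q$ is a reference that can be chosen freely in the analysis. Whatever it does not explain is charged to the *residual bias*
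$$\beta_Q(f)=2\eta R\ \mathbb E_{c,c^-\sim\rho'}\Big[\|\mu'_c-\mathbb E_{Q_c}f\|+W_1(f_\#T_c,f_\#Q_c)\ \Big|\ c\ne c^-\Big].$$
The last term is the Wasserstein distance between the two laws of $f(x)$. Thus no assumption on $D'_c$ is needed, and a novel class may be indexed by any latent class not otherwise used downstream. There are two main special cases.

- If $\rho'=\rho$ and $Q=T=D$, then $\gamma=\kappa=1$ and $\beta_Q\le2\eta R\epsilon$.
- If $Q=T=D'$, then $\beta_Q=0$, however far the means move.

**Contrastive objective.** We use the same sample as $\hat f$, but compare every pair with every negative:
$$\tilde f\in\arg\min_{f\in\mathcal F}\tilde L(f),\qquad\tilde L(f)=\frac1{M^2}\sum_{i,j=1}^M\phi_f(Z_i,Y_j).$$
Sharing negatives is standard practice (Chen et al., 2020). The objective does not depend on $p$, $\gamma$ or $\kappa$.

## 4 Guarantees for Average Binary Classification

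### 4.1 Upper Bound from the Unsupervised Loss

For independent uniform signs $\xi_i$, define
$$\mathfrak r_n=\sup_{(z_i,y_i)_{i\le n}}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_i\phi_f(z_i,y_i),\qquad\mathrm{Gen}_n=\frac{2\mathfrak r_n}n+\frac K{\sqrt n}.$$
The vector contraction argument behind (1) (Maurer, 2016; Saunshi et al., 2019) gives $\mathfrak r_n=O(R\sup_{|S|=n}\mathcal R_S(\mathcal F))$. So $\mathrm{Gen}_n$ is the usual generalization term, taken over worst-case samples. Put
$$\chi=\min\Big\{\tau,\ 2\Big(\rho_{\max}+\frac{\ln(3M)}M\Big)\mathrm{Gen}_M\Big\},\qquad\mathcal E(f)=L_{un}(f)-\tau+\chi.$$
In particular, $\mathcal E(f)\le L_{un}(f)$ and $\chi\le5\,\mathrm{Gen}_M$.

**Theorem 4.1.** *Let $(\rho',Q)$ be a $(p,\gamma,\kappa)$-reweighting, and let $f\in\mathcal F$.*

*(a) If $p=\infty$ and $M\ge\gamma\kappa^2$, then*
$$\mathbb E\,L^{\mu'}_{sup}(\tilde f)\le\frac{\gamma^2\kappa^3\,\mathcal E(f)+5\,\mathrm{Gen}_{\lfloor M/(\gamma\kappa^2)\rfloor}}{1-\tau'}+\mathbb E\,\beta_Q(\tilde f).$$

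*(b) If $p\in(1,\infty]$ and $\ln|\mathcal F|\le h$ with $h>0$, then*
$$\mathbb E\,L^{\mu'}_{sup}(\tilde f)\le\frac{9K^{1/p}}{1-\tau'}\Big(\gamma^2\kappa^3\,\mathcal E(f)+\frac{K\gamma\kappa^2h}M\Big)^{1-1/p}+\mathbb E\,\beta_Q(\tilde f).$$

The proof uses three lemmas. Let $w(Z)$ and $w^-(Y)$ be the densities of a labelled pair and a labelled negative generated from $(\rho',Q)$, relative to their pretraining laws. Both have mean one. By conditional independence,
$$\mathbb E\,w^p\le a^{p-1},\qquad\mathbb E\,(w^-)^p\le b^{p-1},\qquad\mathbb E\,(ww^-)^p\le\Lambda^{p-1}.\tag{3}$$
For $p=\infty$, we have $w\le a$ and $w^-\le b$. Define
$$\psi_f=\mathbf 1\{c\ne c^-\}\phi_f,\qquad H(f)=\mathbb E[ww^-\psi_f],\qquad\Psi(f)=\frac1{M^2}\sum_{i,j}\psi_f(Z_i,Y_j).$$

**Lemma 4.2 (Generalization under shift).** *Let $g\in\mathcal F$ depend arbitrarily on the sample. Under the hypotheses of (a),*
$$\mathbb EH(g)\le\Lambda\,\mathbb E\Psi(g)+5\,\mathrm{Gen}_{\lfloor M/a\rfloor}.$$
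*Under those of (b),*
$$\mathbb EH(g)\le9K^{1/p}\big(\Lambda\,\mathbb E\Psi(g)+Kah/M\big)^{1-1/p}.$$

The proof is in Appendix A.1. For $p=\infty$, the idea is that the sample contains about $M/a$ pairs and $M/b$ negatives distributed according to the reweighting. The shared objective compares all of them with one another.

**Lemma 4.3 (Transfer).** *Every encoder of norm at most $R$ satisfies*
$$L^{\mu'}_{sup}(f)\le\frac{H(f)}{1-\tau'}+\beta_Q(f),\qquad H(f)\le K^{1/p}\big(\Lambda(L_{un}(f)-\tau)\big)^{1-1/p}.$$

*Proof.* Put $\mu^Q_c=\mathbb E_{Q_c}f$. Replacing $\mu'_c,\mu'_{c^-}$ by $\mu^Q_c,\mu^Q_{c^-}$ changes the loss at any input by at most
$$\eta R\big(\|\mu'_c-\mu^Q_c\|+\|\mu'_{c^-}-\mu^Q_{c^-}\|\big).$$
The resulting loss is $2\eta R$-Lipschitz in $f(x)$, so replacing $T_c$ by $Q_c$ costs at most $2\eta R\,W_1(f_\#T_c,f_\#Q_c)$. Since $c$ and $c^-$ are exchangeable, these costs average to $\beta_Q(f)$. As in Saunshi et al. (2019), Jensen's inequality gives
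$$\ell\big(f(x)^\top(\mu^Q_c-\mu^Q_{c^-})\big)\le\mathbb E_{x^+\sim Q_c,\ x^-\sim Q_{c^-}}\phi_f.$$
Averaging proves the first claim.

Given $c=c^-$, the argument of $\ell$ in $\phi_f$ has mean zero, so $\phi_f$ has conditional mean at least one. Hence $\mathbb E\psi_f\le L_{un}(f)-\tau$. The second claim follows from Hölder's inequality, (3), and $0\le\psi_f\le K$. ∎

### 4.2 Class Collision with Shared Negatives

The learner minimizes $\tilde L$, which includes same-class negatives, whereas $\Psi$ excludes them. The next lemma, proved in Appendix A.2, accounts for the difference.

**Lemma 4.4.** *For every $f\in\mathcal F$, we have $\mathbb E\Psi(\tilde f)\le\mathcal E(f)$.*

*Proof of Theorem 4.1.* Apply the first inequality of Lemma 4.3 to $\tilde f$ and take expectations. Then apply Lemmas 4.2 and 4.4. ∎

**Discussion.** Taking $p=\infty$, $\rho'=\rho$ and $Q=T=D$ in Lemma 4.3, and using (1), recovers the corrected bound. The same choice in Theorem 4.1(a) gives its counterpart in expectation for $\tilde f$. Whenever the shift is itself a reweighting, taking $Q=T=D'$ covers shifted test points and removes the bias.

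Lemma 4.3 and (1) alone would give the statistical term $\gamma^2\kappa^3\,\mathrm{Gen}^\delta_M$. When $\mathrm{Gen}_n\asymp n^{-1/2}$, Theorem 4.1(a) replaces it by $O(\sqrt\gamma\,\kappa\,\mathrm{Gen}_M)+\Lambda\chi$. The last term vanishes as $\tau\to0$.

## 5 Guarantees for $k$ Negative Samples

We next ask whether separate negatives can replace shared ones. In this section $\ell$ is the hinge loss, $p=\infty$ and $Q=T=D'$. Each pair receives its own $k$ independent negatives. The usual $k$-negative hinge loss is
$$L^{(k)}_{un}(f)=\mathbb E\max_{j\le k}\phi_f(Z,Y_j).$$
Let $\hat f_k$ minimize its empirical version on $M$ tuples. Ties are broken by any rule, possibly randomized, that depends on the sample only through the set of minimizers. Put
$$\Lambda_k=\frac a{1-(1-1/b)^k}\asymp\gamma\kappa^2\Big(1+\frac{\gamma\kappa}k\Big),\qquad N=\lceil16R^4\rceil.$$

**Theorem 5.1.** *(a) If $\ln|\mathcal F|\le h$, then for every $f\in\mathcal F$,*
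$$\mathbb E\,L^{\mu'}_{sup}(\hat f_k)\le\frac{2\Lambda_k}{1-\tau'}\Big(L^{(k)}_{un}(f)+\frac{Kh}M\Big).$$
*(b) Let $R\ge17$ and $h\ge\ln N$. For all $\gamma,\kappa,k,M$, there are instances with $\ln|\mathcal F|\le h$ and $\min_{\mathcal F}L^{(k)}_{un}$ arbitrarily small on which*
$$\mathbb E\,L^{\mu'}_{sup}(\hat f_k)\ge\frac1{33}\min\Big\{1,\frac{\Lambda_kh}{M\ln N}\Big\}.$$

The proof is in Appendix C. Since $\Lambda_1=\gamma^2\kappa^3$, no sharper analysis of the one-negative learner can give the rate of Theorem 4.1(b). Separate negatives attain that rate exactly when $k\gtrsim\gamma\kappa$.

## 6 Optimality Analysis

Fix $p,\gamma,\kappa,R,h,M$ and $\lambda>0$. An *instance* consists of an encoder class and pretraining and downstream distributions such that $\ln|\mathcal F|\le h$, $\min_{\mathcal F}L_{un}\le\lambda$, $T=D'$, and $(\rho',D')$ is a $(p,\gamma,\kappa)$-reweighting.

A learner knows $\mathcal F$ and all the parameters. It sees the sample and outputs any encoder $g$ of norm at most $R$, in any dimension. Let
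$$\mathfrak M=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,L^{\mu'}_{sup}(g).$$
Set $G=1$ for the hinge loss and $G=\max\{1,\ln(6/\lambda)\}$ for the logistic loss. In both cases $\ell(G)\le\lambda/4$.

**Theorem 6.1.** *For all parameter values, the learner $\tilde f$ gives*
$$\mathfrak M\le18K\min\Big\{1,\Big(\gamma^2\kappa^3\lambda+\frac{\gamma\kappa^2h}M\Big)^{1-1/p}\Big\}.$$
*If $R\ge17G$, $h\ge\ln N$ and $\gamma\ge2^{1/(p-1)}$ (automatic for $p=\infty$), then*
$$\mathfrak M\ge\frac1{128}\min\Big\{1,\Big(\gamma^2\kappa^3\lambda+\frac{\gamma\kappa^2h}{M\ln N}\Big)^{1-1/p}\Big\}.$$
*If in addition $\ell$ is the hinge loss, $p=\infty$ and $\Lambda\lambda\le1$, then*
$$\mathfrak M\ge(1-72/R^2)\,\gamma^2\kappa^3\lambda,$$
*even for learners that know all the distributions.*

The proof is in Appendix B. The first two bounds differ by a factor $O(R^2\ln R)$, uniformly in the other parameters. The last bound uses instances with $\tau,\tau'\to0$. Letting $R$ grow, it shows that the coefficient $\gamma^2\kappa^3$ in Theorem 4.1(a) cannot be multiplied by any absolute constant below one.

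**Scope.** The lower bounds concern the margin loss of the classifier built from downstream means, which is the classifier in (2). They do not apply to arbitrary linear probes. For $p=\infty$, keeping the pretraining means costs only $\gamma^2\kappa(L_{un}(f)-\tau)/(1-\tau')$, as one sees by changing the law of $(c,c^-,x)$ before applying Jensen's inequality. The further factor $\kappa^2$ is the worst-case price of moving the means.

## 7 Conclusion and Future Work

We replaced the additive mean-shift penalty by a guarantee that covers shifted test points and has no bias under Rényi-bounded shift. Its dependence on the shift, the contrastive loss, the class size and the sample size is minimax optimal under the conditions of Theorem 6.1. We have not determined the sharp dependence on $R$, or the rate for finite $p$ when $\gamma$ is close to one. The minimax rate in terms of $L_{un}-\tau$ also remains open when there are few latent classes.

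## A Generalization Bounds

We use three standard facts.

**(F1)** The sequence $\mathfrak r_n$ is nondecreasing, and $\mathfrak r_n/n$ is nonincreasing. The first claim is Jensen's inequality in the last sign. For the second, write a sum of $n+1$ terms as $1/n$ times the total of its leave-one-out sums.

**(F2)** For at most $n$ independent triples, not necessarily identically distributed, symmetrization gives
$$\mathbb E\sup_f\sum_i\big(\mathbb E\phi_f(Z_i,Y_i)-\phi_f(Z_i,Y_i)\big)\le2\mathfrak r_n.$$
The same holds for $\psi_f$ by (F1), because its indicator only deletes terms from the Rademacher sum.

**(F3)** Suppose $\ln|\mathcal F|\le h$. For each $f$, let $\bar X_f$ be an average of $M$ i.i.d. variables in $[0,A]$. Then
$$\mathbb E\max_f\big(\mathbb E\bar X_f-2\bar X_f\big)\le2Ah/M.$$
Indeed, $e^{-u}\le1-u/2$ on $[0,1]$, so $\mathbb E\exp\big(\frac M{2A}(\mathbb E\bar X_f-2\bar X_f)\big)\le1$. Sum over $f$ and apply Jensen's inequality.

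### A.1 Proof of Lemma 4.2

**Part (a).** We combine rejection sampling (Zadrozny et al., 2003) with Hoeffding's (1963) averaging argument for U-statistics.

Independently accept each $Z_i$ with probability $w(Z_i)/a$ and each $Y_j$ with probability $w^-(Y_j)/b$. Let $I,J$ be the accepted index sets. Then $|I|\sim\mathrm{Bin}(M,1/a)$ and $|J|\sim\mathrm{Bin}(M,1/b)$. Given $I,J$, the accepted items are independent and follow the reweighted laws.

Put $s=\min\{|I|,|J|\}$ and $n=\lfloor M/a\rfloor$. For $s\ge1$, let $U(f)$ be the average of $\psi_f(Z_i,Y_j)$ over $I\times J$. This equals the average, over all matchings of size $s$ between $I$ and $J$, of the mean along the matching. Each such mean has $s$ conditionally i.i.d. terms with expectation $H(f)$. By (F2) and (F1),
$$\mathbb E\Big[\sup_f\big(H(f)-U(f)\big)\ \Big|\ I,J\Big]\le\frac{2\mathfrak r_s}s\le\Big(1+\frac ns\Big)\frac{2\mathfrak r_n}n.\tag{4}$$

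Let $\omega=\Lambda|I||J|/M^2$, so that $\omega U(g)\le\Lambda\Psi(g)$. Since $H\le K$,
$$H(g)\le K(1-\omega)_++\Lambda\Psi(g)+\min\{1,\omega\}\sup_f\big(H(f)-U(f)\big),\tag{5}$$
where the last term is read as zero if $s=0$.

For $u,v\ge0$ we have $(1-uv)_+\le(1-u)_++(1-v)_+$. The variables $a|I|/M$ and $b|J|/M$ have mean one and variance at most $a/M$. Therefore
$$\mathbb E(1-\omega)_+\le\tfrac12\mathbb E\big|1-a|I|/M\big|+\tfrac12\mathbb E\big|1-b|J|/M\big|\le\sqrt{a/M}\le n^{-1/2}.$$
The binomial bound $\mathbb E[1/(1+\mathrm{Bin}(M,r))]\le1/(Mr)$ gives
$$\mathbb E\frac{\mathbf 1\{s\ge1\}}s\le\mathbb E\frac2{|I|+1}+\mathbb E\frac2{|J|+1}\le\frac{4a}M\le\frac4n.$$
Taking expectations in (5) and using (4) yields
$$\mathbb EH(g)\le\Lambda\,\mathbb E\Psi(g)+\frac{10\,\mathfrak r_n}n+\frac K{\sqrt n}\le\Lambda\,\mathbb E\Psi(g)+5\,\mathrm{Gen}_n.$$

**Part (b).** First let $p<\infty$. For $t\ge1$, define
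$$\Omega=ww^-\,\mathbf 1\{w\le ta,\ w^-\le tb,\ ww^-\le t\Lambda\},\qquad H_t(f)=\mathbb E[\Omega\psi_f].$$
By (3), each of the three conditions fails with probability at most $t^{1-p}$ under the reweighted law. For example, $\mathbb E[w\mathbf 1\{w>ta\}]\le\mathbb Ew^p/(ta)^{p-1}\le t^{1-p}$. Thus $H\le H_t+3Kt^{1-p}$.

Define
$$U_1(f)=\frac1M\sum_j\mathbb E_Z\big[(\Omega\psi_f)(Z,Y_j)\big],\qquad U_2(f)=\frac1{M^2}\sum_{i,j}(\Omega\psi_f)(Z_i,Y_j).$$
The summands of $U_1$ have mean $H_t(f)$. They lie in $[0,tbK]$, since $\Omega\le tb\,w$ and $\mathbb Ew=1$. By (F3),
$$\mathbb EH_t(g)\le2\,\mathbb EU_1(g)+2tbKh/M.$$

Now condition on the negatives, and put $\bar w=M^{-1}\sum_jw^-(Y_j)$. Then $U_2(f)$ is an average over $i$ of i.i.d. variables in $[0,taK\bar w]$ with mean $U_1(f)$. Apply (F3) conditionally and use $\mathbb E\bar w=1$ to obtain
$$\mathbb EU_1(g)\le2\,\mathbb EU_2(g)+2taKh/M.$$

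Finally, $U_2\le t\Lambda\Psi$ and $b\le a$. With $A=\Lambda\,\mathbb E\Psi(g)+Kah/M$, these inequalities give
$$\mathbb EH(g)\le3Kt^{1-p}+6tA.$$
If $A\le K$, take $t=(K/A)^{1/p}$. If $A>K$, the claim follows from $H\le K$. For $p=\infty$, use the same argument with $t=1$ and $H_t=H$. ∎

### A.2 Class Collision: Proof of Lemma 4.4

Put
$$\hat\tau=\frac1{M^2}\sum_{i,j}\mathbf 1\{c_i=c_j^-\},\qquad X=\sup_{g\in\mathcal F}\frac1{M^2}\sum_{c_i=c_j^-}\big(1-\phi_g(Z_i,Y_j)\big).$$
Then $\Psi(\tilde f)\le\tilde L(\tilde f)-\hat\tau+X\le\tilde L(f)-\hat\tau+X$. Since $\mathbb E\hat\tau=\tau$, it suffices to show $\mathbb EX\le\chi$. The bound $\mathbb EX\le\tau$ follows from $X\le\hat\tau$.

For the other bound we use a colouring argument, as in Janson (2004). Condition on the labels. Let $n_c$ and $n_c^-$ count the pairs and negatives of class $c$, and let $\Delta$ be the largest of all these counts. Number the pairs within each class, and likewise the negatives. Colour a collision by the sum of its two numbers modulo $\Delta$.

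Each colour is a matching, so it consists of at most $M$ independent triples. On each triple, $\phi_g$ has mean at least one by Jensen's inequality. By (F2),
$$\mathbb EX\le\frac{2\mathfrak r_M\,\mathbb E\Delta}{M^2}\le\frac{\mathbb E\Delta}M\,\mathrm{Gen}_M.$$
Moreover,
$$\mathbb E\,2^\Delta\le1+2\sum_c\big((1+\rho(c))^M-1\big)\le3Me^{M\rho_{\max}}.$$
Jensen's inequality gives $\mathbb E\Delta\le2(M\rho_{\max}+\ln(3M))$, which completes the proof. ∎

## B Proof of Theorem 6.1

### B.1 Upper Bound

Let $r=(\Lambda\lambda+ah/M)^{1-1/p}$. Hölder's inequality and $\tau\le\lambda$ give $\tau'\le(\gamma^2\tau)^{1-1/p}\le r$. If $r\le1/2$, Theorem 4.1(b) with $Q=D'$ bounds the loss by $18Kr$. Otherwise, use $L^{\mu'}_{sup}\le K$.

### B.2 Construction

The downstream task will use only inputs that are rare in pretraining. Each rare input carries two clues to its class. The first is hidden in a list. It suffices for comparisons with common inputs, but is too weak for a mean classifier of bounded norm. The second is strong, but its position can be learned only from a pair of rare inputs. Giving the hard part of the problem small probability is the classical device of Ehrenfeucht et al. (1989).

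Fix $\theta\in(0,1]$ and a large integer $q$. All $o(1)$ terms refer to $q\to\infty$ with the other parameters fixed. Put
$$p^*=\frac p{p-1},\qquad\gamma_0=\gamma\,2^{-1/(p-1)}\ge1,\qquad n=\Big\lfloor\frac h{\ln N}\Big\rfloor,\qquad m=\Big\lfloor\frac{R^4}{36G^2}\Big\rfloor.$$
For $p=\infty$, read $p^*=1$ and $\gamma_0=\gamma$. The hypotheses give
$$n\ge\frac h{2\ln N},\qquad\frac{R^2}m\le\frac{72G^2}{R^2}\le\frac14,\qquad\frac{R^2}{\sqrt N}\le\frac14.\tag{6}$$

**Classes.** A class consists of a type and two symbols $u,v\in[q]$. Under both priors, the symbols are uniform and independent of each other and of the type. The type probabilities are:

| | hard | easy | unused |
|---|---|---|---|
| $\rho$ | $\theta^{p^*}/\gamma_0$ | $(1-\theta)/\gamma_0$ | the remainder |
| $\rho'$ | $\theta$ | $1-\theta$ | $0$ |

For finite $p$, we have $\mathbb E_\rho(d\rho'/d\rho)^p=(2-\theta)\gamma_0^{p-1}\le\gamma^{p-1}$. For $p=\infty$, we have $\rho'\le\gamma\rho$.

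**Inputs.** A *common* input is a single symbol $\langle u\rangle$. A *rare* input is a tuple
$$(z;\,u_1,\dots,u_m;\,v_0,\dots,v_N)\in[n]\times[q]^m\times[q]^{N+1}.$$
We call $z$ its index.

There is one instance for each $\sigma:[n]\to[N]$. For an easy or hard class with symbols $u,v$, generate $D'_c$ as follows.

1. Draw a uniformly random rare input.
2. Overwrite $u_s$ by $u$, for a uniformly random $s\in[m]$.
3. Overwrite $v_0$ by $v$ if the class is easy. Overwrite $v_{\sigma(z)}$ by $v$ if it is hard.

There is also a *blank instance*, in which step 3 is omitted for hard classes.

A draw from $D_c$ comes from $D'_c$ with probability $1/\kappa$, and is $\langle u\rangle$ otherwise. For unused classes, both distributions are the point mass at $\langle u\rangle$. Hence $D'_c\le\kappa D_c$, and every instance is a $(p,\gamma,\kappa)$-reweighting. In every instance, $\tau'\le q^{-2}$ and the downstream marginal is uniform on rare inputs.

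**Encoders.** Let $e_0$, $(e_u)_{u\in[q]}$ and $(e'_v)_{v\in[q]}$ be orthonormal, and let $\alpha=R/\sqrt2$. Define $\mathcal F=\{f_\sigma\}$ by
$$f_\sigma(\langle u\rangle)=-\sqrt G\,e_0+\alpha e_u,$$
$$f_\sigma(z;\mathbf u;\mathbf v)=\sqrt G\,e_0+\frac{3G}\alpha\sum_{u\in\{u_1,\dots,u_m\}}e_u+\sqrt G\sum_{v\in\{v_0,v_{\sigma(z)}\}}e'_v.$$
The sums run over sets, without multiplicity. All squared norms are at most $3G+R^2/2\le R^2$, and $\ln|\mathcal F|\le n\ln N\le h$.

Call a sample *generic* if all the independent draws from $[q]$ used to generate it are distinct. For a sample of fixed size, this has probability $1-o(1)$. Put $\zeta=18G^2/R^2\in(0,1)$. On a generic sample, an encoder $f_{\sigma'}$ has the following inner products:

| inputs | in one positive pair | from different class draws |
|---|---|---|
| common, common | $G+\alpha^2\ge2G$ | $G$ |
| common, rare | $2G$ | $-G$ |
| rare, rare | $G+\zeta+G\iota$ | $G$ |

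Here $\iota=1$ for easy classes. For hard classes in instance $\sigma$, we have $\iota=1$ if $\sigma'$ agrees with $\sigma$ at both indices of the pair, and $\iota=0$ otherwise. For hard classes in the blank instance, $\iota=0$.

The table gives the following property.

**(P)** *A generic triple has margin at least $G$, unless all three inputs are rare and $\iota=0$. In that case its margin is $\zeta$.*

A pair is hard with two rare inputs with probability $\theta^{p^*}/(\gamma_0\kappa^2)$. A negative is rare with probability at most $1/(\gamma_0\kappa)$. Therefore
$$L_{un}(f_\sigma)\le\begin{cases}\ell(G)+o(1)&\text{in instance }\sigma,\\[2pt]\ell(G)+\theta^{p^*}/(\gamma_0^2\kappa^3)+o(1)&\text{in the blank instance.}\end{cases}\tag{7}$$

### B.3 A Bound for Arbitrary Encoders

**Lemma B.1.** *For every encoder $g$ of norm at most $R$, there are numbers $d_{z,i}\ge0$, not depending on $\sigma$, with $\sum_{i=1}^Nd_{z,i}^2\le R^2$ for each $z$, such that in instance $\sigma$,*
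$$L^{\mu'}_{sup}(g)\ge\frac\theta n\sum_{z=1}^n\Big(1-\frac{R^2}m-R\,d_{z,\sigma(z)}\Big)_+-q^{-2}.$$
*In the blank instance, $L^{\mu'}_{sup}(g)\ge\theta(1-R^2/m)-q^{-2}$.*

*Proof.* Let $\mathbb E_z$ denote expectation over a uniform rare input with index $z$. Define
$$A_z(u)=\frac1m\sum_{s=1}^m\big(\mathbb E_z[g\mid u_s=u]-\mathbb E_zg\big),\qquad\Gamma_{z,i}=\mathbb E_z[g\mid\mathbf u,v_i]-\mathbb E_z[g\mid\mathbf u],$$
and let $d_{z,i}^2=\mathbb E_z\|\Gamma_{z,i}\|^2$.

The coordinates are independent. Hence the $m$ functions $\mathbb E_z[g\mid u_s]-\mathbb E_zg$ are projections of $g$ onto mutually orthogonal subspaces of $L^2$. The same is true of the $N$ functions $\Gamma_{z,i}$. Bessel's inequality and convexity give
$$\mathbb E_u\|A_z(u)\|^2\le R^2/m,\qquad\sum_id_{z,i}^2\le R^2.$$

Given a hard class with symbols $u,v$, and given the index $z$, the downstream mean of $g$ is
$$\mathbb E_zg+A_z(u)+C_z(u,v),\qquad C_z(u,v)=\frac1m\sum_s\mathbb E_z\big[\Gamma_{z,\sigma(z)}\mid u_s=u,\ v_{\sigma(z)}=v\big].$$
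In the blank instance the same formula holds with $C_z=0$. We have $\mathbb E_uA_z=0$, and $\mathbb E_vC_z(u,v)=0$ for each $u$. By Jensen's inequality, $\mathbb E\|C_z\|^2\le d_{z,\sigma(z)}^2\le R^2$.

Write $\bar g,\bar A,\bar C$ for the averages of $\mathbb E_zg,A_z,C_z$ over $z$. A hard class has $\mu'_c=\bar g+\bar A(u)+\bar C(u,v)$. An independent class $c^-\sim\rho'$ has $\mathbb E\mu'_{c^-}=\bar g$, because the downstream marginal is uniform.

Draw $c,c^-\sim\rho'$ independently, and draw $x\sim D'_c$. The cross terms vanish, so Cauchy–Schwarz gives
$$\mathbb E\big[g(x)^\top(\mu'_c-\mu'_{c^-})\mid c\text{ hard},\,z\big]=\mathbb E[A_z^\top\bar A]+\mathbb E[C_z^\top\bar C]\le\frac{R^2}m+R\,d_{z,\sigma(z)}.$$
The last term is absent in the blank instance.

Each event $\{c\text{ hard, index }z\}$ has probability $\theta/n$. Apply Jensen's inequality on each, using that $\ell$ is nonincreasing and that $\ell(t)\ge(1-t)_+$ for $t\ge0$. Finally, the expected loss with independent $c,c^-$ equals $(1-\tau')L^{\mu'}_{sup}(g)+\tau'$, which is at most $L^{\mu'}_{sup}(g)+q^{-2}$. ∎

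**Lemma B.2.** *Let $\sigma$ be uniform. Suppose a random encoder $g$ of norm at most $R$ and a random set $V\subseteq[n]$ satisfy $\mathbb E|V|\le n/2$. Suppose also that, given $(g,V)$, each $\sigma(z)$ with $z\notin V$ is uniform. Then*
$$\mathbb E\,L^{\mu'}_{sup}(g)\ge\theta/4-q^{-2}.$$

*Proof.* For $z\notin V$, Cauchy–Schwarz gives $\mathbb E[d_{z,\sigma(z)}\mid g,V]\le R/\sqrt N$. By (6), the corresponding summand in Lemma B.1 has conditional mean at least $1/2$. The other summands are nonnegative. ∎

### B.4 Lower Bounds

**Approximation term.** Use the blank instance with
$$\theta=\min\{1,(\gamma_0^2\kappa^3\lambda/2)^{1/p^*}\}.$$
By (7), it has $\min_{\mathcal F}L_{un}\le\lambda$ for large $q$. Lemma B.1 and (6) give $\mathfrak M\ge3\theta/4$. Since $(\gamma_0/\gamma)^{1/p^*}=2^{-1/p}\ge1/2$,
$$\mathfrak M\ge\tfrac3{32}\min\{1,(\Lambda\lambda)^{1/p^*}\}.\tag{8}$$

For the hinge loss and $p=\infty$, we have $\ell(G)=0$, so (7) permits every $\theta<\Lambda\lambda\le1$. Letting $q\to\infty$ and then $\theta\uparrow\Lambda\lambda$ gives $\mathfrak M\ge(1-72/R^2)\Lambda\lambda$. This argument bounds every encoder, whatever the learner knows.

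**Statistical term.** Draw $\sigma$ uniformly, and take
$$\theta=\min\Big\{1,\Big(\frac{\gamma_0\kappa^2n}{4M}\Big)^{1/p^*}\Big\}.$$
By (7), every instance $\sigma$ has $\min_{\mathcal F}L_{un}\le\lambda$ for large $q$. Let $V$ be the set of indices occurring in hard positive pairs with two rare inputs. Then
$$\mathbb E|V|\le\frac{2M\theta^{p^*}}{\gamma_0\kappa^2}\le\frac n2.$$

Condition on the types of all class draws, on which inputs are rare, and on their indices. This information is independent of $\sigma$ and determines $V$. Inputs from easy or unused classes do not depend on $\sigma$. If a hard class draw produces at most one rare input, its uniform symbol $v$ is written at most once, so the law of its inputs does not depend on $\sigma$ either.

Thus the conditional law of the sample depends only on $\sigma|_V$, and Lemma B.2 applies to the output of any learner. Letting $q\to\infty$ and using (6),
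$$\mathfrak M\ge\frac\theta4\ge\frac1{64}\min\Big\{1,\Big(\frac{ah}{M\ln N}\Big)^{1/p^*}\Big\}.\tag{9}$$
Combining (8) and (9) with $(x+y)^{1/p^*}\le2\max\{x,y\}^{1/p^*}$ completes the proof. ∎

## C Proof of Theorem 5.1

**Part (a).** Fix $Z$ and $t\ge0$, and put $s=\Pr_Y(\phi_f(Z,Y)>t)$. Under the reweighted law of $Y$, this probability is at most $\min\{1,bs\}$. The function $s\mapsto1-(1-s)^k$ is concave, increasing and zero at zero. Hence
$$\min\{1,bs\}\,\big(1-(1-1/b)^k\big)\le1-(1-s)^k=\Pr\Big(\max_{j\le k}\phi_f(Z,Y_j)>t\ \Big|\ Z\Big).$$
Integrating over $t$ and using $w\le a$ gives $H(f)\le\Lambda_kL^{(k)}_{un}(f)$ for every $f$. By (F3) and empirical optimality,
$$\mathbb E\,L^{(k)}_{un}(\hat f_k)\le2L^{(k)}_{un}(f)+2Kh/M.$$
Lemma 4.3 now gives the claim.

**Part (b).** Use the construction of Appendix B.2 with $p=\infty$, $G=1$, uniform $\sigma$, and
$$\theta=\min\{1,\Lambda_kn/(4M)\}.$$
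By (P), $L^{(k)}_{un}(f_\sigma)=o(1)$ in instance $\sigma$.

Call a tuple *critical* if its pair is hard with two rare inputs and at least one of its negatives is rare. A negative is rare with probability exactly $1/b$, so a tuple is critical with probability $\theta/\Lambda_k$. Let $V$ be the set of indices in the positive pairs of critical tuples. Then $V$ is independent of $\sigma$, and $\mathbb E|V|\le2M\theta/\Lambda_k\le n/2$.

On a generic sample, (P) and $\zeta<1$ show that the empirical minimizers are exactly
$$\{f_{\sigma'}:\sigma'|_V=\sigma|_V\}.$$
Let $g$ be the result of applying the tie-breaking rule to this set, whether or not the sample is generic. Then $(g,V)$ satisfies Lemma B.2, and $g=\hat f_k$ with probability $1-o(1)$. Since losses are bounded by $K$,
$$\mathbb E\,L^{\mu'}_{sup}(\hat f_k)\ge\frac\theta4-o(1)\ge\frac1{32}\min\Big\{1,\frac{\Lambda_kh}{M\ln N}\Big\}-o(1).$$
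The expectation includes $\sigma$, so for every sufficiently large $q$ some instance satisfies the stated bound. ∎
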